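\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage,times}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ip}[1]{\left\langle #1 \right\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Orthogonal layers, weight decay, and the limits of low-rank bias in neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much low-rank structure $L2$ regularization (weight decay) can guarantee in deep ReLU classifiers with a single output. Kuzborskij and Abbasi Yadkori showed that, with regularization parameter $\lambda$, a non-zero global minimizer has pseudo-rank (harmonic mean of stable ranks) at most $\lambda^{-1/2}$. We show that at depth $K$ the worst case is of exact order $(\lambda K)^{-1/2}$, for $K^{-2}\ln^2 K \le \lambda \le 1/(2K)$.

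The lower bound comes from an example in which weight decay flattens the spectrum. For every large width $m$ and every depth $K \ge m \ln^2 m$, we construct a noiseless classification task on which the average layer of \emph{every} global minimizer is, after rescaling, within constant Frobenius distance of an $m \times m$ orthogonal matrix. This holds for all $\lambda$ up to order $1/(Km)$, which is the optimal range, and also for minimum-norm interpolants. Polylogarithmic depth already makes the relative distance vanish. Moreover, every accurate network for this task, however it is trained, has rank at least $m-1$ in all but its last $O(\ln m)$ layers.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Neural networks are usually trained under some pressure towards a small $L2$ norm of the parameters. The pressure may be explicit, in the form of weight decay, or implicit in the dynamics of gradient descent \citep{lyu2020}. A popular description of its effect on a deep network is that it lowers the rank of the weight matrices.

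For networks with a single output this description has strong support. The layers of deep linear classifiers converge to rank one \citep{ji2019}. For ReLU classifiers, \citet{timor2023} considered the ratios $\|W_k\|_F/\|W_k\|_2$ of a minimum-norm interpolant. They showed that, for a fixed training set, the harmonic mean of these ratios is at most $\sqrt2+o(1)$ as the depth grows. Their bound needs a shallower network that fits the data. \citet{kuzborskij2025}, who call this mean the \emph{pseudo-rank}, obtained a bound that needs nothing of the kind. It holds at stationary points of the regularized logistic loss, and at non-zero global minimizers it gives
\begin{equation}
  \label{eq:known}
  \text{Pseudo-rank} \le \sqrt{1/\lambda}
\end{equation}
for any width, any depth, and any data in the unit ball.

It is natural to suspect that \eqref{eq:known} is far from the truth. The function being computed is scalar, and a network pays in every layer for every direction that it keeps. One might therefore expect the optimum to discard most directions early, and the pseudo-rank to be bounded by a constant, or by a logarithm of $1/\lambda$. The standard way of proving that rank is needed goes through the Jacobian of the predictor \citep{jacot2023a,jacot2023b}, and it cannot refute this, since here the Jacobian has rank at most one. Further literature is discussed in Appendix~\ref{sec:related}.

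\subsection{Our contributions}

We work in the model of \citet{kuzborskij2025}: ReLU networks of depth $K$ with $m \times m$ hidden weight matrices, logistic loss, and weight decay $\lambda$.

\paragraph{Weight decay can make layers orthogonal.}
For any width $m \ge 20$ and any depth $K \ge m\ln^2 m$ we construct a distribution that this architecture classifies perfectly. Given polynomially many samples, and for any $\lambda \lesssim 1/(Km)$, every global minimizer has small test error and the following properties (Theorem~\ref{thm:main}):
\begin{itemize}
\item All but the last $O(\ln m)$ weight matrices have rank at least $m-1$.
\item The pseudo-rank is of order $\sqrt m$, the largest order possible.
\item For some scalars $a_k$ and orthogonal matrices $U_k$,
\[
  \frac1K \sum_{k<K} \|a_k W_k - U_k\|_F^2 = O(1), \qquad \text{whereas} \qquad \|U_k\|_F^2 = m~.
\]
\end{itemize}
The depth can be arbitrarily large compared to the width. It can also be much smaller: the average above is $o(m)$ as soon as $K/\ln^2 m \to \infty$. To our knowledge, it was not previously known that the pseudo-rank of globally optimal single-output ReLU networks can be unbounded.

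\paragraph{The worst-case pseudo-rank.}
A short argument improves \eqref{eq:known} by a factor of order $\sqrt K$, and our example shows that no further improvement is possible:
\[
  \text{Worst-case pseudo-rank} \asymp \frac{1}{\sqrt{\lambda \cdot (\text{depth})}}
  \qquad \text{for} \quad \frac{\ln^2 K}{K^2} \le \lambda \le \frac1{2K}~.
\]
If the stable rank is defined with squared norms, as is common, we determine the worst case for all $\lambda \le 1/(2K)$, up to logarithmic factors (Corollary~\ref{cor:rate}).

\paragraph{Rank forced by depth.}
The example rests on a conflict between folding the input space and preserving it. A layer of width $m$ can multiply the number of linear pieces along a line by $m+1$. If it must keep $m-1$ directions, the factor drops to $3$. In Section~\ref{sec:forcing} we build a task which needs about $3^K$ pieces, and in which no direction can be dropped until the pieces are nearly that fine. An accurate network must then carry its entire input almost to the output, and the cheapest way to do so is with nearly orthogonal matrices.

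\section{Definitions and preliminaries}
\label{sec:def}

The letters $c, C$ denote positive absolute constants whose values may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B^m$ for its unit ball, and $(\cdot)_+$ for the elementwise ReLU. A matrix $W$ has singular values $s_1(W) \ge s_2(W) \ge \cdots$, spectral norm $\|W\|_2$, and Frobenius norm $\|W\|_F$. Following \citet{kuzborskij2025}, its \emph{stable rank} is $\rho(W) = \|W\|_F/\|W\|_2$. For $W \in \R^{m\times m}$ let
\[
  \omega(W) = \min\left\{ \|aW - U\|_F^2 ~:~ a \ge 0,~ U^\top U = I_m \right\} \in [0,m]~.
\]
Note that $\omega(W) \ge m - \rank W$, and that all but $\omega(W)/\ve^2$ singular values of the optimal $aW$ lie in $[1-\ve,1+\ve]$.

\paragraph{Neural networks.}
A network of width $m$ and depth $K \ge 2$ has parameters $\theta = (W_1,\dots,W_K)$, where $W_k \in \R^{m\times m}$ for $k<K$ and $W_K \in \R^{1\times m}$. It computes
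\[
  f_\theta(x) = W_K h_{K-1}(x), \qquad h_k(x) = (W_k h_{k-1}(x))_+, \qquad h_0(x) = x~.
\]
Given examples $(x_i,y_i) \in \mathbb B^m \times \{\pm1\}$ and $\ell(z) = \ln(1+e^{-z})$, let
\[
  L(\theta) = \frac1n\sum_{i=1}^n \ell(y_i f_\theta(x_i)), \qquad
  L_\lambda(\theta) = L(\theta) + \frac\lambda2\|\theta\|^2, \qquad
  \|\theta\|^2 = \sum_k \|W_k\|_F^2~.
\]
A \emph{minimum-norm interpolant} minimizes $\|\theta\|$ subject to $y_if_\theta(x_i)\ge1$ for all $i$. When no $W_k$ vanishes, define
\[
  R_p(\theta) = \Big(\frac1K\sum_{k=1}^K \rho(W_k)^{-p}\Big)^{-1/p} \qquad (p = 1,2)~.
\]
Thus $R_1$ is the pseudo-rank, and $R_2^2$ is the harmonic mean of the ratios $\|W_k\|_F^2/\|W_k\|_2^2$. We have $1 \le R_2 \le R_1 \le \sqrt m$. Since $\rho(W_K)=1$, we also have $R_p \le K^{1/p}$.

\paragraph{Margins.}
Let $\Pi(\theta) = \prod_k\|W_k\|_F$. For a distribution $\cD$ and $q \ge 0$, the margin error is
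\[
  \err_q(\theta) = \PP_{(x,y)\sim\cD}\big(y f_\theta(x) \le q\,\Pi(\theta)\big)~.
\]
It does not change when a layer is multiplied by a positive number. We call $\err_0$ the test error.

\section{Global minimizers and the limits of low-rank bias}
\label{sec:global}

We begin with the upper bound. The results of this section are proved in Appendix~\ref{proof:global}.

\begin{lemma}[Depth-dependent upper bound]
\label{lem:upper}
Let $\lambda>0$, and let $\theta \ne 0$ satisfy $L_\lambda(\theta) \le L_\lambda(0)$. Then no $W_k$ vanishes, and
$R_1(\theta) \le \sqrt{2\ln 2/(\lambda K)}$.
\end{lemma}

So a pseudo-rank of order $\sqrt m$ requires $\lambda = O(1/(Km))$. Our main result shows that it can be forced throughout this range. Let
\[
  k_0 = K - 3 - \lceil \log_3(m+1)\rceil~.
\]

\begin{theorem}[Nearly orthogonal minimizers]
\label{thm:main}
There is an absolute constant $c_0>0$ with the following property. For any $m\ge20$ and $K \ge \ln^2 m$ there is a distribution $\cD$ on $\mathbb B^m\times\{\pm1\}$, on which some network of width $m$ and depth $K$ has test error zero, such that the following holds with probability at least $1-e^{-cn}$ over $n \ge CK^2m^2\ln(Km)$ independent examples.

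Let $\theta$ be any global minimizer of $L_\lambda$ for any $0<\lambda\le c_0/(Km)$, or any minimum-norm interpolant. Then $\theta$ has test error at most $1/128$, and
\begin{align}
  \rank W_k &\ge m-1 \qquad \text{for all } k \le k_0~, \label{eq:rank}\\
  \frac1K\sum_{k<K}\omega(W_k) &\le C\Big(1+\frac{m\ln^2m}{K}\Big)~, \label{eq:orth}\\
  R_1(\theta) \ge R_2(\theta) &\ge c\,\min\Big\{\sqrt m,~ \frac{\sqrt K}{\ln m}\Big\}~. \label{eq:pseudo}
\end{align}
\end{theorem}

Let $R_p^\star(\lambda,K)$ be the supremum of $R_p(\theta)$ over all widths, all finite training sets in the unit ball, and all non-zero global minimizers $\theta$ of $L_\lambda$ at depth $K$.

\begin{corollary}[Worst-case pseudo-rank]
\label{cor:rate}
For $K\ge2$, $0<\lambda\le1/(2K)$ and $p\in\{1,2\}$,
\[
  c\,\min\Big\{\frac1{\sqrt{\lambda K}},~\frac{\sqrt K}{\ln K}\Big\}
  ~\le~ R_p^\star(\lambda,K) ~\le~
  \min\Big\{\sqrt{\frac{2\ln2}{\lambda K}},~K^{1/p}\Big\}~.
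\]
\end{corollary}

For $\lambda\ge K^{-2}\ln^2K$ the two sides agree up to a constant. For $p=2$ they always agree up to a factor $O(\ln K)$.

\begin{remark}
\label{rem:gap}
One may ask for a bound in terms of $\lambda$ alone, as in \eqref{eq:known}. Maximizing the upper bound over $K$ gives $R_1^\star \le C\lambda^{-1/3}$ and $R_2^\star\le C\lambda^{-1/4}$. For small $\lambda$, the choice $K=\lceil\lambda^{-1/2}\ln(1/\lambda)\rceil$ makes both at least $c\lambda^{-1/4}/\sqrt{\ln(1/\lambda)}$. Hence the optimal exponent for $R_2$ is exactly $1/4$. For $R_1$ it lies in $[1/4,1/3]$, and we do not determine it.
\end{remark}

\citet{timor2023} prove that if a network of depth $K'<K$, with all Frobenius norms at most $B$, fits the data with margin one, then minimum-norm interpolants of depth $K$ satisfy $R_1 \le \sqrt2\,(B/\sqrt2)^{K'/K}\sqrt{1+1/K}$. So the training set in Theorem~\ref{thm:main} has to depend on the depth. Together, the two results show that low rank comes from depth in excess of what the task needs. No amount of depth, measured against the width or the input dimension, guarantees it.

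\section{Forcing full rank}
\label{sec:forcing}

In this section we construct $\cD$. The proofs are in Appendix~\ref{proof:forcing}. Fix $m\ge20$ and $K\ge\ln^2m$, so that $k_0\ge1$, and put
\[
  d = m-1, \qquad N = K-3~.
\]
All inputs lie in $\R^d$, which we embed in $\R^m$ by appending a zero.

To see the idea, consider two parallel discs with opposite labels, much closer to each other than their radius. If a hidden layer is linear around the discs and annihilates a direction transversal to them, then it identifies most of one disc with most of the other, and later layers cannot undo this. Now place many such pairs inside one linear piece of the layer, with normals that span $\R^d$ robustly. An accurate network then cannot annihilate any direction on that piece. This sharply limits how fast it can create new pieces.

\paragraph{Counting regions.}
A neuron is \emph{inactive} at $x$ if its pre-activation is at most $0$. Two points of $\R^d$ belong to the same \emph{$k$-region} if they have the same inactive neurons in layers $1,\dots,k$. By induction, each $k$-region is convex, and on it
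\begin{equation}
  \label{eq:J}
  h_k(x) = Jx, \qquad J = D_kW_k\cdots D_1W_1\big|_{\R^d}~,
\end{equation}
where the diagonal $0/1$ matrix $D_j$ marks the active neurons of layer $j$. We call the region \emph{full} if each of the layers $1,\dots,k$ has at most one inactive neuron. The only $0$-region is $\R^d$, which is full. Since $d=m-1$, a region with injective $J$ is full.

\begin{lemma}[Growth of full regions]
\label{lem:count}
For any network of width $m$ and any $1\le k<K$, a line in $\R^d$ meets at most $3^k$ full $k$-regions, and at most $(m+1)3^{k-1}$ of the $k$-regions contained in full $(k-1)$-regions.
\end{lemma}

\paragraph{A horseshoe.}
It is essential that the network generating the labels attains the rate $3$ exactly. With a smaller rate, a competitor might finish early and spend a constant fraction of its layers at low rank. We use a piecewise linear horseshoe with three branches, in the spirit of the map of \citet{lozi1978}. Write $x=(z,t,u)\in\R\times\R\times\R^{d-2}$, where $z$ stands in for a bias, and let
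\[
  Q = \{x ~:~ |z-1|\le0.1,~ \|u\|_\infty\le1.1\}~.
\]

\begin{lemma}[Horseshoe]
\label{lem:horseshoe}
There are $E\in\R^{m\times d}$ and $B\in\R^{d\times m}$, with $\|E\|_F^2,\|B\|_F^2,\|EB\|_F^2\le d+C$, such that $\Phi(x)=B(Ex)_+$ has the following property. There is a family $\cI$ of $3^N$ disjoint closed segments on a common line, and for each $I\in\cI$ a matrix $A_I\in\R^{d\times d}$, such that
\begin{enumerate}
\item[(i)] if $x$ is within distance $18^{-N}/10$ of $I$, then $\|x\|\le m$ and $\Phi^N(x)=A_Ix\in Q$;
\item[(ii)] $A_I$ maps one endpoint of $I$ to a point with $t=3$, and the other to a point with $t=-3$;
\item[(iii)] $\|A_I\|_2\le18^N$, $\|A_I^{-1}\|_2\le41^N$, and $|\det A_I|\ge4^{-N}$.
\end{enumerate}
\end{lemma}

\paragraph{A read-out that uses every direction.}
A regularized network may give up a small fraction of the data. We therefore need the loss of even one direction to affect a constant fraction of the discs. In other words, their normals should form an error-correcting code.

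\begin{lemma}[Read-out]
\label{lem:readout}
There is a network $F(x)=V_3(V_2(V_1x)_+)_+$ on $\R^d$, with $m$ neurons per hidden layer and weights bounded by $4m$ in absolute value, and a family $\cG$ of $2d$ linear forms on $\R^d$, such that
\begin{enumerate}
\item[(i)] if $x\in Q$, $g\in\cG$ and $|g(x)|\le0.1$, then $F(x)=g(x)$;
\item[(ii)] each $g\in\cG$ has norm at least $1$, and is positive on one of the sets $Q\cap\{t\ge2\}$, $Q\cap\{t\le-2\}$ and negative on the other;
\item[(iii)] if $\cG'\subseteq\cG$ omits at most $d/4$ forms, then $\max_{g\in\cG'}|g(x)|\ge m^{-52}\|x\|$ for all $x\in\R^d$.
\end{enumerate}
\end{lemma}

\paragraph{The distribution.}
We use three length scales,
\[
  \beta=\frac{18^{-N}}{20m}~,\qquad \delta=\frac{9^{-N}\beta}{16m^3}~,\qquad \gamma=\frac{41^{-N}\delta}{m^{54}}~.
\]
Draw, independently and uniformly, an offset $o\in[0,\beta]^d$, a segment $I\in\cI$, a form $g\in\cG$ and a label $Y\in\{\pm1\}$. The \emph{tube} $T_{I,o}$ is the set of points within distance $2\delta$ of $I+o$. It lies within $\sqrt d\beta+2\delta\le18^{-N}/10$ of $I$.

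Define $\alpha\in\R^d$ by $\ip{\alpha,x}=g(A_Ix)$, so that $\|\alpha\|\ge41^{-N}$. The endpoints of $A_I(I+o)$ lie in $Q$ and have $t\ge2.9$ and $t\le-2.9$. Hence there is exactly one $x_0\in I+o$ with $\ip{\alpha,x_0}=0$. Draw $\xi$ uniformly from the ball of radius $\delta$ in $\alpha^\perp$, and put
\[
  X = x_0+\xi+Y\gamma\,\frac{\alpha}{\|\alpha\|^2}~.
\]
Since $\gamma/\|\alpha\|\le\delta$, we have $X\in T_{I,o}$. We define $\cD$ as the law of $(X/m,Y)$.

By construction $g(A_IX)=Y\gamma$, so parts (i) of the two lemmas give $F(\Phi^N(X))=Y\gamma$. The function $F\circ\Phi^N$ is computed by the network
\[
  \theta^\star=(E,\underbrace{EB,\dots,EB}_{N-1},V_1B,V_2,V_3)
\]
of depth $K$, where $E$ is padded with a zero column. Put $\mu=\gamma/(m\,\Pi(\theta^\star))$. Then $yf_{\theta^\star}(x)=\mu\,\Pi(\theta^\star)$ almost surely under $\cD$. Since $\ln(1/\gamma)\le C(N+\ln m)$ and $\ln m\le K$,
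\begin{equation}
  \label{eq:teacher}
  \Pi(\theta^\star)\le(d+C)^{N/2}m^C \qquad\text{and}\qquad \mu\ge(Cm)^{-K/2}~.
\end{equation}

\paragraph{The spectrum of an accurate network.}
For non-zero $W\in\R^{m\times m}$ let
\[
  \kappa(W)=\ln\frac{\|W\|_F}{\sqrt d}-\frac1d\sum_{i=1}^d\ln s_i(W)\in[0,\infty]~.
\]
This quantity is finite exactly when $\rank W\ge d$. It vanishes exactly when $s_1=\dots=s_d$ and $s_m=0$.

\begin{theorem}[Margin forces a flat spectrum]
\label{thm:rigid}
Let $\theta$ be any network of width $m$ and depth $K$ such that $\err_q(\theta)\le1/128$ under $\cD$, for some $q>0$. Then
\[
  \sum_{k=1}^{k_0}\kappa(W_k)\le\ln\frac\mu q+C\Big(\frac Km+\ln^2m\Big)~.
\]
\end{theorem}

Theorem~\ref{thm:rigid} assumes nothing about training. Since $\err_q\to\err_0$ as $q\downarrow0$, every network with test error below $1/128$ satisfies \eqref{eq:rank}. So none of its first $k_0$ layers can be compressed to rank $m-2$ at this accuracy, even if all the other layers are retrained. The role of weight decay is to guarantee $q\ge\mu/2$, which turns high rank into near-orthogonality.

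\section{Conclusions}

We showed that weight decay can drive almost all layers of a deep scalar classifier close to multiples of orthogonal matrices, at every global optimum and without label noise. For $K\ge m\ln^2m$ this identifies $\lambda\asymp1/(Km)$ as the strength beyond which weight decay guarantees a non-trivial pseudo-rank on all data.

The example is a worst case. The distribution depends on the width, the two classes are exponentially close in $K$, and the sample is larger than the number of parameters. We do not know whether one training set can force a large pseudo-rank at all large widths simultaneously. The exponent for $R_1$ in Remark~\ref{rem:gap} also remains open.

\appendix

\section{Additional related work}
\label{sec:related}

Upper bounds on rank under weight decay have also been derived from small batch sizes \citep{galanti2022} and from clustering of hidden representations \citep{zangrando2024}. The negative examples closest to ours are small. \citet{timor2023} show that gradient flow need not minimize rank in networks of depth two and width two with two outputs. \citet{elharzli2026} exhibit a scalar minimum-norm interpolant of depth three and width two whose hidden matrices have rank two.

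\paragraph{Jacobians and representation cost.}
\citet{jacot2023a} bounds the large-depth cost of a function from below by the rank of its Jacobian, and \citet{ongie2026} extend this to Lipschitz functions. \citet{jacot2023b} uses the pseudo-determinant of the Jacobian to show that, when the parameter norm nearly meets this bound, most layers are close to partial isometries of that rank. Our passage from a volume bound to a flat spectrum follows his idea. The rank in these results is at most the number of outputs. What is new here is a volume bound in dimension $m-1$ for a \emph{hidden} layer, obtained from binary labels alone.

\paragraph{Linear regions and narrow networks.}
Counting linear pieces of iterated folding maps is a classical route to depth separation \citep{montufar2014,telgarsky2016}, later connected to dynamical systems by \citet{chatziafratis2020}. \citet{serra2018} track the dimension of the image of each region, and show that the factor $m+1$ per layer is tight on a line. Collisions caused by rank deficiency underlie impossibility results for networks no wider than their input \citep{hanin2017,ren2026}. Our network has one neuron more than the dimension of the data, and we use collisions to limit the rate at which it folds.

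\section{Proofs from Section~\ref{sec:global}}
\label{proof:global}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $a=\lambda\|\theta\|^2>0$ and $M=\max_i|f_\theta(x_i)|$. By convexity $\ell(z)\ge\ln2-z/2$, so
\[
  a/2\le\ln2-L(\theta)\le\min\{\ln2,\,M/2\}~.
\]
In particular $M>0$, and no $W_k$ vanishes. As in \citet{timor2023} and \citet{kuzborskij2025}, we bound the output by the product of spectral norms and use the AM-GM inequality:
\[
  a\le M\le\prod_k\|W_k\|_F\prod_k\rho(W_k)^{-1}\le\Big(\frac a{\lambda K}\Big)^{K/2}R_1(\theta)^{-K}~.
\]
Hence $R_1(\theta)\le a^{1/2-1/K}/\sqrt{\lambda K}$. The claim follows because $a\le2\ln2$, the exponent lies in $[0,1/2]$, and $2\ln2>1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use $\cD$, $\theta^\star$ and $\mu$ from Section~\ref{sec:forcing}, together with Theorem~\ref{thm:rigid}, whose proof is independent of this appendix.

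\emph{Uniform convergence.}
Thresholded ReLU networks with $w$ parameters and $K$ layers have VC dimension $O(wK\ln w)$ \citep{bartlett2019}. Consider the sets $\{(x,y):yf_\theta(x)\le\tau\}$, indexed by $\theta$ and $\tau\in\R$. At least half of any shattered set shares a label, so this class has VC dimension $O(K^2m^2\ln(Km))$. For a class of VC dimension $V$ and $n\ge CV$, with probability at least $1-e^{-cn}$ all empirical frequencies are within $1/256$ of the corresponding probabilities \citep[Chapter~4]{anthony1999}. We work on this event.

\emph{Minimizers have a large margin.}
Let $\theta^\star_s$ be $\theta^\star$ with every layer rescaled to Frobenius norm $s$. It satisfies $y_if_{\theta_s^\star}(x_i)=\mu s^K$ for all $i$, so
\[
  L_\lambda(\theta_s^\star)=\ell(\mu s^K)+\lambda Ks^2/2~.
\]
Let $\theta$ be a global minimizer and $M=\mu\,\Pi(\theta)$. We compare $\theta$ with two choices of $s$. First take $\mu s^K=14$. Then $s^2\le Cm$ by \eqref{eq:teacher}, and so $L(\theta)\le e^{-14}+Cc_0\le2^{-18}$ if $c_0$ is small enough. Next take $s^2=\|\theta\|^2/K$. The penalties are then equal, and $s^K\ge\Pi(\theta)$ by AM-GM, so $L(\theta)\le\ell(M)\le e^{-M}$. The geometric mean of the two bounds gives
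\[
  L(\theta)\le2^{-9}e^{-M/2}~.
\]
An example with $y_if_\theta(x_i)\le M/2$ has loss at least $e^{-M/2}/2$, so such examples form a fraction at most $1/256$ of the sample. Therefore $\err_{\mu/2}(\theta)\le1/128$.

If $\theta$ is a minimum-norm interpolant, compare it with $\theta_s^\star$ for $\mu s^K=1$. This gives $\Pi(\theta)\le(\|\theta\|^2/K)^{K/2}\le1/\mu$. No example then has $y_if_\theta(x_i)\le\mu\,\Pi(\theta)/2$, and again $\err_{\mu/2}(\theta)\le1/128$.

In both cases the test error is at most $1/128$, no $W_k$ vanishes, and Theorem~\ref{thm:rigid} gives
\begin{equation}
  \label{eq:kappasum}
  \sum_{k\le k_0}\kappa(W_k)\le C\Big(\frac Km+\ln^2m\Big)~.
\end{equation}
Each term is non-negative and hence finite, which proves \eqref{eq:rank}.

\emph{The spectrum.}
Let $\kappa(W)<\infty$, and rescale $W$ so that $\|W\|_F^2=d$. This changes none of $\kappa,\omega,\rho$. Since $\sum_{i\le d}(s_i^2-1)=-s_m^2$ and $\ln s\le s-1$,
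\[
  2d\,\kappa(W)=\sum_{i\le d}(s_i^2-1-2\ln s_i)+s_m^2\ge\sum_{i\le d}(s_i-1)^2+s_m^2~.
\]
Taking $U$ to be an orthogonal polar factor of $W$, and using $s_1^2\le2+2(s_1-1)^2$, we get
\[
  \omega(W)\le\sum_{i\le m}(s_i-1)^2\le1+2d\,\kappa(W)~,\qquad
  \rho(W)^{-2}=\frac{s_1^2}d\le\frac2d+4\kappa(W)~.
\]
Sum these over $k\le k_0$ using \eqref{eq:kappasum}. For the remaining $K-k_0\le C\ln m$ layers use $\omega\le m$ and $\rho^{-2}\le1$. This yields \eqref{eq:orth}, and also $R_2(\theta)^{-2}\le C(1/m+(\ln^2m)/K)$, which implies \eqref{eq:pseudo}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The upper bound follows from Lemma~\ref{lem:upper}, $R_2\le R_1$ and $R_p\le K^{1/p}$. For the lower bound, note that global minimizers exist because $L_\lambda$ is continuous and coercive. Let
\[
  m=\Big\lfloor\min\Big\{\frac{c_0}{\lambda K},~\frac K{\ln^2K}\Big\}\Big\rfloor~.
\]
If $m\ge20$, then $m\le K$, so $K\ge m\ln^2m$, and Theorem~\ref{thm:main} gives $R_p^\star\ge c\sqrt m$.

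If $m<20$, it suffices to exhibit one non-zero global minimizer, because $R_p\ge1$. Take width one and the single example $(1,1)$. Setting all weights to $1$ gives the objective $\ell(1)+\lambda K/2<\ln2$, so zero is not a minimizer.
\end{proof}

\section{Proofs from Section~\ref{sec:forcing}}
\label{proof:forcing}

\subsection{Proof of Lemma~\ref{lem:count}}

A $(k-1)$-region meets the line in an interval, on which the pre-activations of layer $k$ are affine. Each neuron of that layer changes state at most once along the interval. So the interval meets at most $m+1$ $k$-regions.

Suppose that three points of the interval have inactive sets $\{i_1\},\{i_2\},\{i_3\}$ in layer $k$, in this order, with distinct indices. Then the pre-activation of $i_2$ is positive at the outer points and non-positive at the middle one, which is impossible. Thus at most two singletons occur as inactive sets. Counting the empty set as well, the interval meets at most three full $k$-regions. Every full $k$-region lies in a full $(k-1)$-region, so both claims follow by induction. \qed

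\subsection{Proof of Lemma~\ref{lem:horseshoe}}

Define
\begin{align*}
  E(z,t,u)&=(z,~z+t,~z-t,~100z+24t+u_1,~u_2,\dots,u_{d-2})~,\\
  B(a_1,\dots,a_m)&=\big(a_1,~a_4-100a_1-16(a_2-a_3),~(a_2-a_3)/4,~a_5,\dots,a_m\big)~.
\end{align*}
Each of $E$, $B$, $EB$ is block diagonal, with one fixed block and one block $I_{d-3}$. This gives the Frobenius bounds. For $i\in\{-1,0,1\}$ let
\[
  S=\{z=1,~|u_1|\le1,~u_2=\dots=u_{d-2}=1\}~,\qquad S_i=S\cap\{|t-2i|\le1/2\}~.
\]
Within distance $0.1$ of $S_i$, the coordinates of $Ex$ have constant signs. All are positive, except that $z+t<0$ when $i=-1$ and $z-t<0$ when $i=1$. So there $\Phi$ equals a linear map $A_i$, which fixes $u_2,\dots,u_{d-2}$ and acts on $(z,t,u_1)$ by
\[
  A_{\pm1}=\begin{pmatrix}1&0&0\\ \mp16&8&1\\ \pm\frac14&\frac14&0\end{pmatrix},\qquad
  A_0=\begin{pmatrix}1&0&0\\0&-8&1\\0&\frac12&0\end{pmatrix}.
\]
The determinants are $-1/4$ and $-1/2$, and the inverses are
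\[
  A_{\pm1}^{-1}=\begin{pmatrix}1&0&0\\ \mp1&0&4\\ \pm24&1&-32\end{pmatrix},\qquad
  A_0^{-1}=\begin{pmatrix}1&0&0\\0&0&2\\0&1&16\end{pmatrix}.
\]
The Frobenius norms of these blocks show that $\|A_i\|_2\le18$ and $\|A_i^{-1}\|_2\le41$.

Call a segment \emph{crossing} if it lies in $S$ and its endpoints have $t=-3$ and $t=3$. Let $\Sigma$ be crossing. The segment $A_i(\Sigma\cap S_i)$ has $|u_1|\le7/8$, so it lies in $S$. Its endpoints have $t\le-4+1$ and $t\ge4-1$, so it contains a crossing segment. Hence $\Sigma$ has three disjoint closed subsegments, one in each $S_i$, that $\Phi$ maps linearly and bijectively onto crossing segments.

Start from the crossing segment with $u_1=0$ and apply this $N$ times. We obtain $3^N$ disjoint closed subsegments $I$, indexed by the words $(i_1,\dots,i_N)$, such that $\Phi^{k-1}(I)\subseteq S_{i_k}$ for all $k\le N$ and $\Phi^N(I)$ is crossing. The matrix $A_I=A_{i_N}\cdots A_{i_1}$ satisfies (ii) and (iii).

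Finally, let $x$ be within $18^{-N}/10$ of $x'\in I$. Induction on $k\le N$ gives $\Phi^k(x)=A_{i_k}\cdots A_{i_1}x$ and $\|\Phi^k(x)-\Phi^k(x')\|\le18^{k-N}/10$. So $\Phi^N(x)=A_Ix$ is within $0.1$ of $S$, and hence lies in $Q$. Also $\|x\|\le\sqrt{d+7}+0.1\le m$. \qed

\subsection{Proof of Lemma~\ref{lem:readout}}

Let $r=\lceil(d-2)/2\rceil$. We first obtain the code by a standard net argument for random subspaces, of the kind that goes back to \citet{kashin1977}.

\begin{lemma}
\label{lem:code}
There are $b_1,\dots,b_d\in[-1,1]^r$ such that the vectors $a_j=(-j,1,b_j)$ satisfy $\max_{j\in S}|\ip{a_j,v}|\ge m^{-48}\|v\|$ for all $v\in\R^{r+2}$ and all $S\subseteq\{1,\dots,d\}$ with $|S|\ge3d/4$.
\end{lemma}

\begin{proof}
Let $\eta=m^{-48}$ and draw the $b_j$ independently and uniformly. We have $\|a_j\|\le m$ and $r+2\le2d/3$. Fix an $(\eta/m)$-net of the unit sphere of $\R^{r+2}$ with at most $(3m/\eta)^{2d/3}$ points. Say that a pair $(v,S)$, with $v$ in the net, \emph{fails} if $|\ip{a_j,v}|\le2\eta$ for all $j\in S$. It suffices that no pair fails. Write $v=(v_1,v_2,w)$.

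Suppose that $\|w\|_\infty\le m^{-3}$. Failure would give $|v_2-jv_1|\le2\eta+rm^{-3}\le m^{-2}$ for two distinct $j$. Then $|v_1|\le2m^{-2}$ and $|v_2|\le2/m$, contradicting $\|v\|=1$.

Suppose that $\|w\|_\infty>m^{-3}$. The variables $\ip{a_j,v}$ are independent and have densities bounded by $m^3/2$. So the pair fails with probability at most $(2\eta m^3)^{3d/4}$. The probability that some pair fails is therefore at most
\[
  2^d\,(3m/\eta)^{2d/3}\,(2\eta m^3)^{3d/4}\le(8m^3\eta^{1/12})^d=(8/m)^d<1~. \qedhere
\]
\end{proof}

Split $u$ into two halves $u^+,u^-\in\R^r$, padding $u^-$ with a zero if $d$ is odd. Let $\ve=m^{-3}$ and $b_0=0$. For $0\le j\le d$ define
\[
  g_j^\pm(x)=-jz\pm dt+\ve\ip{b_j,u^\pm}~,
\]
and let $\cG$ consist of the forms $(-1)^jg_j^+$ and $(-1)^jg_j^-$ for $1\le j\le d$. On $Q$ we have $\ve|\ip{b_j,u^\pm}|\le0.01$. Since also $|jz|\le1.1d$ on $Q$, and the coefficient of $t$ is $\pm d$, part (ii) follows.

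For (iii), choose the sign for which $\|u^\pm\|^2\ge\|u\|^2/2$. The vector $v=(z,\pm dt,\ve u^\pm)$ has norm at least $\ve\|x\|/2\ge m^{-4}\|x\|$, and $g_j^\pm(x)=\ip{a_j,v}$. At least $3d/4$ forms with this superscript belong to $\cG'$, so Lemma~\ref{lem:code} applies.

It remains to build $F$. The first hidden layer has the pre-activations $z$, $t$, $-t$, and the coordinates of $t\mathbf 1+\ve u^+$ and $-t\mathbf 1+\ve u^-$. A padded coordinate only repeats $-t$, so this takes $3+(d-2)=m$ neurons. On $Q$, the quantities
\[
  w=(t\mathbf 1+\ve u^+)_++(-t\mathbf 1+\ve u^-)_+-|t|\mathbf 1~,\qquad g_i=-iz+d|t|+\ip{b_i,w}\quad(0\le i\le d)
\]
are linear functions of these neurons, with coefficients at most $2m$ in absolute value. The second hidden layer has $d+1=m$ neurons, and the output is
\[
  F=(g_0)_++\sum_{i=1}^d(-1)^i(g_{i-1}+g_i)_+~.
\]
Suppose that $x\in Q$ and $|g_j^\pm(x)|\le0.1$ for some $j\ge1$. Then $\pm dt\ge0.79$, so $\pm t>1.1\ve$. It follows that $w=\ve u^\pm$, and so $g_i=g_i^\pm(x)$ for all $i$. Now
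\[
  g_{i-1}+g_i=(2j-2i+1)z+2g_j+\ip{b_{i-1}+b_i-2b_j,\,w}~.
\]
The first term has absolute value at least $0.9$, and the other two contribute at most $0.24$. Hence $g_{i-1}+g_i>0$ exactly when $i\le j$. Since $g_0=d|t|\ge0$, the sum telescopes:
\[
  F(x)=g_0+\sum_{i=1}^j(-1)^i(g_{i-1}+g_i)=(-1)^jg_j^\pm(x)~.
\]
This proves (i). \qed

\subsection{Proof of Theorem~\ref{thm:rigid}}

No $W_k$ vanishes, since otherwise $\err_q(\theta)=1$. We may therefore rescale so that $\|W_k\|_F=1$ for all $k$. Put $\tau=mq$, and call the event $Yf_\theta(X)\le\tau$ a \emph{mistake}. By homogeneity in the input, it has probability at most $1/128$. A tube $T_{I,o}$ is \emph{good} if the conditional probability of a mistake given $(I,o)$ is at most $1/32$. It is \emph{intact at depth $k$} if it lies in a single $k$-region.

We show that a good intact tube forces a large Jacobian, and then that some good tube is still intact at depth $k_0$.

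\begin{lemma}[Intact tubes keep all directions]
\label{lem:intact}
Let $T_{I,o}$ be good and intact at depth $k$, where $1\le k<K$, and let $J$ be the matrix \eqref{eq:J} of its region. Then
\[
  \|Jv\|\ge m^{-52}\,\frac\tau\gamma\,\|A_Iv\|\qquad\text{for all }v\in\R^d~.
\]
In particular $J$ is injective, and the region is full.
\end{lemma}

\begin{proof}
Let $\cG'$ consist of those $g$ for which the probability of a mistake given $(I,o,g)$ is below $1/4$. By Markov's inequality, $\cG'$ omits at most $2d/8=d/4$ forms. Fix $v\ne0$. By Lemma~\ref{lem:readout}(iii), some $g\in\cG'$ and its vector $\alpha$ satisfy
\begin{equation}
  \label{eq:transversal}
  |\ip{\alpha,v}|=|g(A_Iv)|\ge m^{-52}\|A_Iv\|\ge m^{-52}41^{-N}\|v\|~.
\end{equation}
Given $(I,o,g)$ and $Y=\pm1$, the point $X$ is uniform on a $(d-1)$-dimensional disc $\Omega_\pm\subseteq T_{I,o}$ of radius $\delta$, and $\Omega_+=\Omega_-+2\gamma\alpha/\|\alpha\|^2$.

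Let $w=2\gamma v/\ip{\alpha,v}$. Then $\ip{\alpha,w}=2\gamma$. By \eqref{eq:transversal} and the choice of $\gamma$, we have $\|w\|\le2\delta/m^2\le\delta/(2d)$. So $\Omega_-+w$ is a translate of $\Omega_+$ within its own hyperplane, by at most $\delta/(2d)$. The two discs overlap in a fraction at least $(1-\frac1{2d})^{d-1}\ge\frac12$ of their volume.

The fractions of mistakes on $\Omega_-$ and $\Omega_+$ sum to less than $1/2$. Hence there is $x\in\Omega_-$ with $x+w\in\Omega_+$ such that $f_\theta(x)<-\tau$ and $f_\theta(x+w)>\tau$. The layers after the $k$th form a $1$-Lipschitz map, so
\[
  2\tau<\|h_k(x+w)-h_k(x)\|=\|Jw\|=\frac{2\gamma\|Jv\|}{|\ip{\alpha,v}|}~.
\]
Combining this with \eqref{eq:transversal} proves the lemma.
\end{proof}

\begin{lemma}[A good tube survives]
\label{lem:survive}
Some good tube is intact at depth $k_0$.
\end{lemma}

\begin{proof}
\emph{Choice of the offset.}
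Call $x\in\R^d$ \emph{stable} if the following holds for each $1\le k\le N$: whenever the $(k-1)$-region of $x$ is full, the $2d$ points $x\pm2m\delta e_i$ lie in the $k$-region of $x$. By convexity, that $k$-region then contains the ball of radius $2m\delta/\sqrt d\ge2\delta$ around $x$.

Fix $k$ and $i$, and consider a line parallel to $e_i$. By Lemma~\ref{lem:count}, the $k$-regions contained in full $(k-1)$-regions cut out at most $(m+1)3^{k-1}$ intervals on it. A point that violates stability for this $k$ and $i$ lies in one of these intervals, within $2m\delta$ of an end. Such points have total length at most $4m\delta(m+1)3^{k-1}$. By Fubini's theorem, for any fixed $x$ and uniform $o\in[0,\beta]^d$,
\[
  \PP(x+o\text{ is not stable})\le d\sum_{k=1}^N\frac{4m\delta(m+1)3^{k-1}}\beta<\frac{2m^33^N\delta}\beta=\frac{3^{-N}}8~.
\]
So, with probability at least $3/4$, all $2\cdot3^N$ endpoints of the segments $I+o$ are stable. By Markov's inequality, with probability at least $1/2$ the probability of a mistake given $o$ is at most $1/64$. Fix an offset with both properties. By Markov's inequality again, at least $3^N/2$ of the tubes $T_{I,o}$ are good.

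\emph{Counting the tubes that are cut.}
All tubes are intact at depth $0$. Suppose that a good tube is intact at depth $k-1$ but not at depth $k$, where $1\le k\le k_0$. Its $(k-1)$-region is full, by Lemma~\ref{lem:intact} if $k\ge2$ and trivially if $k=1$. By stability, the ball of radius $2\delta$ around each endpoint of $I+o$ lies in the $k$-region of that endpoint. The tube is the convex hull of these two balls, so the two $k$-regions must differ.

Orient the line that contains all segments $I+o$, and assign to each such tube the $k$-region of its left endpoint. This assignment is injective. Indeed, if two segments had their left endpoints in the same region, then by convexity the right endpoint of the earlier segment would lie in that region too. By Lemma~\ref{lem:count} there are at most $(m+1)3^{k-1}$ such tubes.

The number of good tubes that are not intact at depth $k_0$ is therefore at most
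\[
  \sum_{k=1}^{k_0}(m+1)3^{k-1}<\frac{(m+1)3^{k_0}}2\le\frac{3^N}2~,
\]
where the last step uses $N-k_0=\lceil\log_3(m+1)\rceil$. So at least one good tube remains.
\end{proof}

We now finish the proof of the theorem. Take the tube from Lemma~\ref{lem:survive} and its matrix $J$ at depth $k_0$. By Lemma~\ref{lem:intact}, all $d$ singular values of $JA_I^{-1}$ are at least $m^{-52}\tau/\gamma$, and by definition $\tau/\gamma=q/(\mu\,\Pi(\theta^\star))$. The product of the $d$ largest singular values is submultiplicative \citep[Theorem~3.3.4]{horn1991}, and it is at most one for each $D_k$ and for the embedding of $\R^d$. Hence
\[
  \prod_{k\le k_0}\prod_{i\le d}s_i(W_k)\ge\det(J^\top J)^{1/2}\ge\Big(\frac{q}{m^{52}\mu\,\Pi(\theta^\star)}\Big)^d|\det A_I|~.
\]
Take logarithms, and recall that $\|W_k\|_F=1$ and $|\det A_I|\ge4^{-N}$. This gives
\[
  \sum_{k\le k_0}\kappa(W_k)\le\ln\frac\mu q+\ln\Pi(\theta^\star)-\frac{k_0}2\ln d+52\ln m+\frac Nd\ln4~.
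\]
By \eqref{eq:teacher}, $\ln\Pi(\theta^\star)\le\frac N2\ln d+CN/d+C\ln m$. Since $N-k_0\le C\ln m$, the right-hand side is at most $\ln(\mu/q)+C(K/m+\ln^2m)$. \qed

\end{document}
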